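# The Optimal Trade-off Between Expected and Distributional Regret in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Oh (2026) bound the regret of episodic reinforcement learning at all confidence levels simultaneously, and ask whether their bound is optimal. We improve the bound and prove a matching lower bound. Consider time-inhomogeneous MDPs with values in $[0,1]$, obliviously chosen initial states, and $K=\tilde\Omega(HS^3A)$ episodes. For every $\Lambda\ge1$, a polynomial-time algorithm that does not know $\delta$ has, with probability $1-\delta$, regret
$$O\Big(\sqrt{HSAK}+\frac{D^\circ K}{\Lambda}+\Lambda\log\frac e\delta\Big),\qquad D^\circ=\sum_{h=1}^H\min\{SA,A^h\}.$$
No logarithmic factors are hidden. Up to a universal constant, every algorithm is dominated in the worst case by one member of this family, simultaneously for all $\delta<1/16$. In Lee and Oh's time-homogeneous model with adaptive initial states, the same trade-off holds with $D^\circ=\min\{SA,A^H\}$, and logarithmic factors remain only in terms free of $\delta$ and $\Lambda$. After a polynomial burn-in, $D^\circ$ can be replaced by the unknown coverability of the MDP.

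**Keywords:** distributional regret, reinforcement learning, minimax lower bound, coverability

## 1 Introduction

Two learning algorithms with the same expected regret can have very different chances of a bad run (Fan and Glynn, 2025; Simchi-Levi et al., 2023). Lee and Oh (2026) therefore bound every quantile of the regret of a single algorithm. For multi-armed bandits they obtain $O(\sqrt{AT}\log(1/\delta))$, which matches the lower bound of Lattimore and Szepesvári (2020, Theorem 17.1).

Their main gap-independent theorem concerns reinforcement learning (RL). For values in $[0,1]$ and the bonus $K/(\Lambda N)$, where $N$ is a visit count, its worst-case form is
$$O\Big(\frac{SAK\log(KH)}{\Lambda}+\big(\Lambda+S^2A\log(KH)\big)\log\frac{HSA\log K}{\delta}\Big).\tag{1}$$
They expect this trade-off in $\Lambda$ to be optimal up to logarithmic factors and leave its optimality open. This paper determines the trade-off up to universal constants.

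**Main Contribution.** We analyze AGE-VI, a value-iteration method whose bonus grows with the *age* of an estimate. An estimate ages only as fast as its state-action pair appears reachable.

- In the model of (1), we reduce the coefficient of $\log(1/\delta)$ to $\Lambda$ and its price to $\min\{SA,A^H\}K/\Lambda$ (Theorem 1). This saves a factor $\log(KH)$ in general, and a further polynomial factor for short horizons.
- For time-inhomogeneous MDPs, the leading terms have no extra logarithmic factors. With rewards in $[0,1]$ we obtain $O(\sqrt{H^3SAK}\log(e/\delta))$ plus a term free of $K$ and $\delta$ (Corollary 6).
- We prove a matching lower bound (Theorem 3), which answers the optimality question in the gap-independent regime.
- On an individual MDP, the price of a light tail is bounded by its coverability (Theorem 2). This can save a factor $S$ at any horizon.

### 1.1 Related Works

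**Expected and High-probability Regret.** Minimax rates up to logarithms go back to Azar et al. (2017); see Domingues et al. (2021) for lower bounds and Zhang et al. (2024) for all sample sizes. Chen (2026) shows that $O(\sqrt{SAK})$ regret is impossible in the time-homogeneous model with total reward at most one. Some extra factor is therefore necessary in that case of Theorem 1.

**Comparison with Zamir et al. (2026).** These authors prove the first logarithm-free bound, $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$, for the *expected* regret in time-inhomogeneous MDPs. We borrow two of their ideas: a variance-aware bonus in the style of MOSS (Audibert and Bubeck, 2009), and weighting underestimation by the occupancy of an optimal policy. Corollary 6 controls every quantile. Integrating it recovers their leading term, with a second term of $H^2S^2A\log^2(2HSA)$.

**Distributional Regret Bounds.** Besides Lee and Oh, Khodadadian and Moharrami (2025) study regret tails in RL, with gap-dependent bounds. For $H=1$, the EXP4-IX bound of Neu (2015) already has the shape of ours up to $\log A$ factors.

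**Origins of the Techniques.** Tolerating underestimation, and absorbing variances with a quadratic potential, come from the quasi-optimism analysis of Lee and Oh (2025, 2026). Disjoint doubling batches are used by Zhang et al. (2024). Bonuses that grow with elapsed time appear as a heuristic in Sutton (1990). Coverability is due to Xie et al. (2023). The monotonicity of optimal values in the step index is also exploited by Zhou et al. (2026).

## 2 Preliminaries

### 2.1 Markov Decision Process

There are $S$ states, $A\ge2$ actions, horizon $H$, and $K$ episodes. Taking action $a$ in state $s$ at step $h$ uses a *row* $x$ of the model. We treat two models together.

| | Homogeneous | Inhomogeneous |
|---|---|---|
| Row $x$ | $(s,a)$ | $(h,s,a)$ |
| Number of rows $D$ | $SA$ | $HSA$ |
| Number of steps $m$ at which a row can be used | $H$ | $1$ |
| $D^\circ$ | $\min\{SA,A^H\}$ | $\sum_{h=1}^H\min\{SA,A^h\}$ |

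Each use of $x$ returns an independent pair $(R,s')$ from a fixed unknown law, with mean reward $r(x)$ and next-state distribution $P_x$. The functions $V_h^\pi,V_h^*,Q_h^*$ are defined as usual, and $\pi^*$ is a fixed deterministic optimal policy.

In episode $k$ the agent observes $s_1^k$ and then chooses a deterministic Markov policy $\pi^k$. Its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
The initial states are *oblivious* if their sequence is drawn before the interaction, for example i.i.d. They are *adaptive* if they may depend on the past. Put $\nu=1$ in the first case and $\nu=S$ in the second, and let
$$\Gamma=\log(em)\log(em\nu).$$
Thus $\Gamma=1$ in the inhomogeneous oblivious setting. Lee and Oh study the homogeneous adaptive setting, where $\Gamma=\log(eH)\log(eHS)$.

### 2.2 Definitions and Notations

We write $d_h^\pi(x\mid s)$ for the probability that $\pi$, started at $s$, uses $x$ at step $h$. For a fixed row, sums and maxima over $h$ run over its $m$ possible steps. The *coverability* of an MDP $M$ is
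$$\mathrm{Cov}(M)=\max_s\sum_x\Big(1\wedge\sum_h\max_\pi d_h^\pi(x\mid s)\Big).$$
Here $\wedge$ and $\vee$ denote minimum and maximum, and $y_+=y\vee0$. The symbol $\lesssim$ hides only universal constants.

## 3 Distributional Regret

Following Lee and Oh, let
$$\mathrm{Reg}(K,\delta)=\inf\{y\ge0:\mathbb P(\mathrm{Reg}(K)>y)\le\delta\}.$$
Its integral over $\delta\in(0,1]$ is the expected regret. For a given algorithm, $\rho(\delta)$ denotes the supremum of $\mathrm{Reg}(K,\delta)$ over all MDPs and initial-state rules in the setting considered.

## 4 Assumptions

We normalize the known value bound $V_{\max}$ to one. For general $V_{\max}$, multiply every regret bound by $V_{\max}$.

**Assumption 1 (Boundedness).** Mean rewards are nonnegative, and $V_h^*(s)\le1$ for all $h,s$.

**Assumption 2 (Reward noise).** With $\omega(x)=r(x)+1/H$, we have $\mathbb E\,e^{\lambda(R-r(x))}\le e^{\lambda^2\omega(x)}$ for $|\lambda|\le1$.

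Assumption 2 holds for rewards in $[0,1]$ and for $\sigma^2$-sub-Gaussian noise with $\sigma^2H\le2$. These are the two families that Lee and Oh give as examples of their worst-case class.

## 5 Algorithm: AGE-VI

The inputs are $K$, a tail parameter $\Lambda\ge1$, and a first batch size $n_0$. Set
$$\iota=\log_2(8HSAK),\qquad L=64S\iota,\qquad\gamma=64\log(em\nu),$$
$$c=\Lambda\wedge\sqrt{\frac K{\Gamma D}},\qquad\psi_n(v)=\frac{\gamma c}{n}\Big(1\wedge\frac{nv}{\gamma c^2}\Big)^{1/3}.$$

Split the successive observations of each row into disjoint batches of sizes $n_0,2n_0,4n_0,\dots$. The *active* batch of a row is the last one completed before the current episode. Its size is $n$, and $\hat r,\hat P_x$ are computed from this batch alone. If there is no active batch, put $\hat P_x=0$. Let $\hat d$ denote occupancies under $\hat P$.

**Algorithm 1 (episode $k$).**

1. Observe $s_1^k$. For each row, compute by dynamic programming
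$$\mu_k(x)=1\wedge\sum_h\max_\pi\hat d_h^\pi(x\mid s_1^k).$$
2. Let the *age* $\alpha_k(x)$ be the sum of $\mu_i(x)$ over the episodes $i\le k$ in which the current active batch of $x$ was active.
3. Set $V_{H+1}^k=0$. For $h=H,\dots,1$, set $Q_h^k(x)=1$ if $x$ has no active batch. Otherwise set
$$Q_h^k(x)=1\wedge\Big(\hat r+\hat P_xV_{h+1}^k+f+\frac{4L}{n}+\frac{4\alpha_k(x)}{\Lambda n}\Big)_+,$$
where
$$f=\begin{cases}\psi_n(3)&\text{(homogeneous)},\\ \psi_n(\hat v)+2\gamma\sqrt c/n,\quad \hat v=\hat r_++\frac1H+\mathrm{Var}_{\hat P_x}(V_{h+1}^k)&\text{(inhomogeneous)}.\end{cases}$$
Let $V_h^k$ be the maximum of $Q_h^k$ over actions.
4. Execute a greedy policy $\pi^k$.

## 6 Main Results

### 6.1 Distributional Regret Bounds

**Theorem 1.** In either model, for every $\Lambda\ge1$, AGE-VI with $n_0=1$ satisfies, for all $\delta\in(0,1]$,
$$\mathrm{Reg}(K,\delta)\lesssim\sqrt{\Gamma DK}+\frac{D^\circ K}{\Lambda}+\Lambda\log\frac e\delta+DS\log^2(2HSA).$$

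**Discussion of Theorem 1.** In the setting of (1), with $K\ge SA$, this bound is never larger than a constant times (1). For the first term this follows from the AM–GM inequality.

Now multiply the coefficient of $\log(1/\delta)$ by the term that pays for it. The product is at least $SAK\log(KH)$ in (1), and it is $\min\{SA,A^H\}K$ here. Moreover, $\log K$ no longer appears, and the second-order term is free of $\delta$.

**Theorem 2.** Let $\Lambda\ge(DH)^4$ and $n_0=\lceil D^2H^4(L+DK/\Lambda^2)\rceil$. On every MDP $M$, AGE-VI satisfies, for all $\delta\in(0,1]$,
$$\mathrm{Reg}(K,\delta)\lesssim\sqrt{\Gamma DK}+\frac{\mathrm{Cov}(M)K}{\Lambda}+\Lambda\log\frac e\delta+D^3H^4S\iota^2.$$

**Discussion of Theorem 2.** The algorithm does not know $\mathrm{Cov}(M)$. As an example, take the inhomogeneous oblivious setting with all transition probabilities $O(1/S)$, so that $\mathrm{Cov}(M)=O(HA)$. For large $K$, the choice $\Lambda=\sqrt{HAK/S}$ gives regret $O\big(\sqrt{HSAK}\,(1+S^{-1}\log(1/\delta))\big)$.

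### 6.2 Lower Bound

**Theorem 3.** Let $S\ge2$ and $K\ge D$. In either model, even with oblivious initial states, every algorithm satisfies, for all $\delta<1/16$,
$$\rho(\delta)\gtrsim K\wedge\Big(\sqrt{DK}+B+\frac{D^\circ K}{B}\log\frac1\delta\Big),\qquad B=\rho(1/4),$$
with the convention $1/0=\infty$.

### 6.3 Corollaries for Specific Parameter Choices

**Corollary 4 (Optimal trade-off).** In any of the settings, let $S\ge2$ and
$$\sqrt{\Gamma DK}+DS\log^2(2HSA)\le B\le K.$$
AGE-VI with $\Lambda=D^\circ K/B$ has expected regret $O(B)$ and $\rho(\delta)\lesssim B+\frac{D^\circ K}B\log\frac1\delta$. Conversely, every algorithm with worst-case expected regret at most $B$ has $\rho(\delta)\gtrsim K\wedge\frac{D^\circ K}B\log\frac1\delta$ for $\delta<1/16$.

**Corollary 5 (Every algorithm is dominated).** In the inhomogeneous oblivious setting, let $S\ge2$ and $K\ge HS^3A\log^4(2HSA)$. For every algorithm Alg there is a single $\Lambda$ such that
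$$\rho_{\text{AGE-VI}}(\delta)\lesssim\rho_{\mathrm{Alg}}(\delta)\qquad\text{for all }\delta<1/16.$$

**Corollary 6 (Standard normalization).** In the inhomogeneous oblivious setting with rewards in $[0,1]$ and $V_{\max}=H$, the choice $\Lambda=\sqrt{HSAK}$ gives
$$\mathrm{Reg}(K,\delta)\lesssim\sqrt{H^3SAK}\log\frac e\delta+H^2S^2A\log^2(2HSA).$$

**Remark (Unknown $K$).** Restart on epochs of length $2^i$, $i=0,\dots,j$, with $\Lambda_i$ proportional to $2^{\theta i}$ for a fixed $\theta\in(0,1)$. Apply Theorem 1 to epoch $i$ at level $\delta2^{i-j-1}$. The first three terms sum geometrically, with a constant depending on $\theta$. Only the last term gains a factor $\log K$.

## 7 Proof Sketch

A batch of size $n$ is replaced after $2n$ further visits. The age bonus paid over its lifetime is therefore of order its final age divided by $\Lambda$. Final ages add up to at most $\sum_{k,x}\mu_k(x)\le2D^\circ K$. This replaces the harmonic sum that produces $\log(KH)$ in (1).

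Suppose a batch underestimates an optimal action by $\varepsilon$. This has probability about $e^{-n\varepsilon^2}$. The bonus repairs the error by age $\Lambda n\varepsilon$, at a cost of about $\Lambda n\varepsilon^2$. So each batch has a cost with an exponential tail of scale $\Lambda$, and different batches are independent. The term $f$ keeps the sum of their means small.

Two difficulties arise in MDPs. First, the age is measured in the empirical model, whereas the means must be computed in the true model. Lemma 12 lets us choose between the two occupancies row by row. Second, a homogeneous row can be used $H$ times in an episode, against different value functions. Lemmas 7 and 9 handle this through first absolute moments, so that no factor $\log H$ enters the tail.

## 8 Conclusion

The optimal coefficient of $\log(1/\delta)$ under an expected-regret budget $B$ is of order $D^\circ K/B$, throughout the range in Corollary 4. For inhomogeneous MDPs with oblivious initial states and large $K$, this covers every achievable budget up to constants. In the other settings, the smallest possible $\Gamma$ is not determined here.

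We do not improve the gap-dependent or variance-dependent bounds of Lee and Oh. Their assumptions also allow history-dependent reward noise, which we do not treat.

## Appendix A. Additional Definitions and Notations

By the choice of $c$,
$$K/c\le K/\Lambda+\sqrt{\Gamma DK},\qquad\Gamma Dc\le\sqrt{\Gamma DK}.\tag{2}$$
If $c<2$, then Theorems 1 and 2 follow from $\mathrm{Reg}(K)\le K\le 2K/c$. We therefore assume $c\ge2$. Note that $\gamma\le L$ and $\gamma c^2\le64K$. Put $\ell=\log(e/\delta)$. If the initial states are oblivious, we condition on them.

### A.1 Quantities Attached to a Row

For a row $x$, often omitted from the notation, define
$$u_h=V_{h+1}^*-P_xV_{h+1}^*,\qquad v_h=\omega+P_xu_h^2,\qquad w_h=\omega+P_x|u_h|.$$
Let $\bar v=3$ in the homogeneous model and $\bar v=v_h$ in the inhomogeneous model. Then $|u_h|\le1$, $1/H\le v_h\le w_h\le3$, and $v_h\le\bar v\le3mv_h$.

**Lemma 7.** From every initial state:

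(i) every policy satisfies $\mathbb E_\pi\sum_hv_h(x_h)\le3$;

(ii) every row satisfies $\sum_hd_h^{\pi^*}(x)w_h(x)\le6$.

*Proof.* In both sums, $\omega$ contributes at most $2$.

(i) Since $0\le P_{x_h}V_{h+1}^*\le V_h^*(s_h)\le1$,
$$\mathrm{Var}_{P_{x_h}}(V_{h+1}^*)\le P_{x_h}(V_{h+1}^*)^2-V_h^*(s_h)^2+2\big(V_h^*(s_h)-P_{x_h}V_{h+1}^*\big).$$
The expected sum of the right side telescopes to $2V_1^*(s_1)-V_1^*(s_1)^2\le1$.

(ii) In the inhomogeneous model the sum has one term. In the homogeneous model we use a discrete form of Tanaka's formula. Write $x=(s,a)$. Nonnegative mean rewards give $V_h^*\ge V_{h+1}^*$ by backward induction. Along a trajectory of $\pi^*$, put
$$X_h=V_h^*(s_h)-V_h^*(s),\qquad e_h=r(x_h)+V_h^*(s)-V_{h+1}^*(s)\ge0.$$
The Bellman equation gives $|\mathbb E[X_{h+1}\mid s_h]-X_h|\le e_h$. Hence
$$N_h:=\mathbb E\big[|X_{h+1}|\,\big|\,s_h\big]-|X_h|+e_h\ge0.$$
When $x_h=x$ we have $X_h=0$, so
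$$N_h\ge P_x|V_{h+1}^*-V_{h+1}^*(s)|\ge\tfrac12P_x|u_h|.$$
Telescoping gives $\mathbb E\sum_hN_h\le V_1^*(s_1)+V_1^*(s)\le2$. Therefore $\sum_hd_h^{\pi^*}(x)P_x|u_h|\le4$. ∎

Write $d_h^k(x)=d_h^{\pi^*}(x\mid s_1^k)$, and define $\hat d_h^k$ likewise in the empirical model of episode $k$. Put $W_h(x)=\sum_kd_h^k(x)$ in the oblivious case and $W_h(x)=K\sum_sd_h^{\pi^*}(x\mid s)$ in the adaptive case. These weights are deterministic, and by Lemma 7,
$$\sum_kd_h^k(x)\le W_h(x),\qquad\sum_{x,h}W_h(x)v_h(x)\le3\nu K.\tag{3}$$

### A.2 Quantities Attached to a Batch

Draw in advance an i.i.d. sequence for each row, and let the $i$-th visit reveal its $i$-th entry. We consider every batch $\beta$ of size $n\le KH$, whether or not it is ever completed. Each row has at most $\iota$ of them, and all batches are independent. For a batch of row $x$, define
$$\xi_h=\hat r-r+\hat P_xu_h,\qquad F=\tfrac n2\psi_n(\bar v)+L,\qquad T_h=F+\frac{4nv_h}c,$$
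$$G_h^\pm=(\pm n\xi_h-T_h)_+,\qquad G^+=\max_hG_h^+,$$
$$q=n\,\mathrm{KL}(\hat P_x\|P_x)\vee\Big(\frac n2|\hat r-r|-\frac n4\omega\Big),\qquad Z=(q-L)_+,$$
$$U=\frac1n\sum_hW_h(x)G_h^-,\qquad I=\int_0^1\max_h(G_h^--tnw_h)_+\,dt.$$
Each is a function of that batch alone.

### A.3 Elementary Inequalities

The Donsker–Varadhan inequality states that, for every function $g$,
$$\hat Pg\le\log Pe^g+\mathrm{KL}(\hat P\|P).\tag{4}$$

Let $Pg=0$, $|g|\le\frac12$, and $|\tau|\le\frac12$. Cauchy–Schwarz, Assumption 2, and $e^y\le1+y+y^2$ for $y\le1$ give
$$\mathbb E\,e^{\tau(R-r)+g(s')}\le\exp(2\tau^2\omega+2Pg^2).\tag{5}$$

Let $\phi(y)=y+y^2/4$ on $[-1,1]$. Then $y\le\phi(y)\le\frac54$ and $\phi'\in[\frac12,\frac32]$. Also $\hat P\phi(g)=\phi(\hat Pg)+\frac14\mathrm{Var}_{\hat P}(g)$. By the mean value theorem, for $y$ and $g$ with values in $[-1,1]$ and $t,t'\ge0$,
$$y\le\hat Pg+\tfrac16\mathrm{Var}_{\hat P}(g)+t-t'\quad\Longrightarrow\quad\phi(y)\le\hat P\phi(g)+\tfrac32t-\tfrac12t'.\tag{6}$$

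## Appendix B. High-probability Events

Put $\lambda_h=\frac12\wedge\frac{T_h}{4nv_h}$, $\eta_h=e^{-\lambda_hT_h/4}$, and $z_h=nv_h/(\gamma c^2)$.

**Lemma 8.** We have $\lambda_h\ge1/c$, $\eta_h\le1/m$, and
$$\mathbb P(G_h^\pm>y)\le\eta_h^2e^{-\lambda_hy}\qquad(y\ge0).$$
For fixed $x$ and $h$, summing over the batches of $x$ gives $\sum_\beta(1+1/z_h)\eta_h\lesssim1/(m\nu)$.

*Proof.* The first claim follows from $T_h\ge4nv_h/c$ and $c\ge2$. By (5) and Chernoff's bound, the probability is at most $\exp(-\lambda_h(T_h+y)+2\lambda_h^2nv_h)$. The tail bound follows because $2\lambda_hnv_h\le T_h/2$.

Since $\bar v\ge v_h$, we have $T_h\ge L+\frac12\gamma c(1\wedge z_h)^{1/3}+4\gamma cz_h$. Hence
$$\lambda_hT_h=\frac{T_h}2\wedge\frac{T_h^2}{4\gamma c^2z_h}\ge\frac L2\wedge\frac\gamma{16}\big(z_h^{-1/3}\vee z_h\big).$$
This gives $\eta_h\le e^{-\gamma/64}\le1/m$. It also gives
$$\eta_h\le e^{-L/8}+\frac1{m\nu}\exp\big(-(z_h^{-1/3}\vee z_h)\big).$$
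The value $z_h$ doubles from one batch to the next. So the second term, weighted by $1+1/z_h$, sums to $O(1/(m\nu))$. The first contributes at most $\iota(1+64KH)(8HSAK)^{-8}\lesssim1/(m\nu)$. ∎

**Lemma 9.** Every batch satisfies $\mathbb E\,e^{I/64}\le2$.

*Proof.* Put $t_0=\gamma/F\le1$ and $t_i=2^it_0$. The integrand of $I$ is nonincreasing, so $I\le I_0+I_1$, where
$$I_0=t_0\max_hG_h^-,\qquad I_1=\sum_{i\ge0:\,t_i\le1}t_i\max_h(-n\xi_h-F-t_inw_h)_+.$$

*Bound on $I_0$.* We claim $\lambda_h\ge t_0/16$. If $n\bar v\ge\gamma c^2$, then $F\ge\gamma c/2$, so $t_0\le2/c\le2\lambda_h$. Otherwise $F^2\ge\gamma n\bar v/4$, so $T_h/(4nv_h)\ge F/(4n\bar v)\ge t_0/16$. This proves the claim. Lemma 8 and a union bound over $h$ now give $\mathbb P(I_0>y)\le e^{-y/16}$. Hence $\mathbb Ee^{I_0/32}\le2$.

*Bound on $I_1$.* Fix a subset $\mathcal I$ of the indices and a step $h_i$ for each $i\in\mathcal I$. The sums below run over $\mathcal I$. Since $\sum_{j\le i}t_j\le2t_i$ and $|u_h|\le1$,
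$$\sum_it_i\le2,\qquad\Big(\sum_it_i\Big)^2\le4\sum_it_i^2,\qquad P\Big(\sum_it_iu_{h_i}\Big)^2\le4\sum_it_i^2P|u_{h_i}|.$$
Apply (5) to each of the $n$ samples, with $\tau=-\frac18\sum_it_i$ and $g=-\frac18\sum_it_iu_{h_i}$. This gives
$$\mathbb E\exp\Big(\frac18\sum_it_i(-n\xi_{h_i}-F-t_inw_{h_i})\Big)\le\prod_{i\in\mathcal I}e^{-2^i\gamma/8}.$$
The variable $e^{I_1/8}$ is the maximum of these exponentials over all choices of $\mathcal I$ and $(h_i)$. Bounding the maximum by the sum,
$$\mathbb Ee^{I_1/8}\le\prod_{i\ge0}\big(1+me^{-2^i\gamma/8}\big)\le\prod_{i\ge0}\big(1+e^{-8\cdot2^i}\big)\le2.$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 10.** With probability at least $1-3\delta/4$, the sums over all batches satisfy
$$\sum_\beta Z\lesssim\ell,\qquad\sum_\beta G^+\lesssim c(D+\ell),\qquad\sum_\beta(U\wedge\Lambda I)\lesssim\frac Kc+\Lambda\ell.$$

*Proof.* In each case we bound an exponential moment of each summand. Independence and Markov's inequality at level $\delta/4$ then give the claim.

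*First sum.* The method of types gives $\mathbb P(n\,\mathrm{KL}(\hat P\|P)>y)\le(n+1)^Se^{-y}$ (Cover and Thomas, 2006, Theorem 11.2.1). By Assumption 2 with $\lambda=\pm\frac12$, the other term in $q$ exceeds $y$ with probability at most $2e^{-y}$. Thus $\mathbb P(q>y)\le e^{S\iota-y}$ and $\mathbb Ee^{Z/2}\le1+e^{-63\iota}$. There are at most $D\iota$ batches, so $\sum_\beta\log\mathbb Ee^{Z/2}\le1$.

*Second sum.* Lemma 8 gives $\mathbb Ee^{G^+/(2c)}\le1+\sum_h\eta_h^2$, and hence $\sum_\beta\log\mathbb Ee^{G^+/(2c)}\lesssim D$.

*Third sum.* By Lemma 8,
$$\frac{\|G_h^-\|_2}n\le\frac{\sqrt2\,c\eta_h}n=\frac{\sqrt2\,v_h}{\gamma c}\cdot\frac{\eta_h}{z_h}.$$
Summing over batches and using (3) gives $\sum_\beta\|U\|_2\lesssim K/c$. By $e^y\le1+ye^y$, Cauchy–Schwarz, and Lemma 9,
$$\mathbb E\exp\Big(\frac{U\wedge\Lambda I}{128\Lambda}\Big)\le1+\frac{\mathbb E[Ue^{I/128}]}{128\Lambda}\le1+\frac{\sqrt2\,\|U\|_2}{128\Lambda}.$$
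The logarithms of these moments therefore sum to $O(K/(c\Lambda))$. ∎

## Appendix C. Proof of Theorems 1 and 2

### C.1 General Properties of AGE-VI

The lemmas in this subsection hold almost surely. Fix an episode $k$ and put $\Delta_h=V_h^k-V_h^*\in[-1,1]$. For a row with an active batch, write $\kappa=q/n$ and $\varsigma=\mathrm{Var}_{\hat P}(\Delta_{h+1})$. We will use the identity
$$\hat r+\hat PV_{h+1}^k-Q_h^*(x)=\xi_h+\hat P\Delta_{h+1}.\tag{7}$$
Let $L'=0$ in the homogeneous model and $L'=6\gamma\sqrt c$ in the inhomogeneous model.

**Lemma 11.** We have
$$\frac12\psi_n(\bar v)-\frac{\varsigma+\kappa}{12}\le f\le2\psi_n(\bar v)+\frac{\varsigma+\kappa}{12}+\frac{L'}n.$$

*Proof.* Only the inhomogeneous model needs an argument. For $g$ with values in $[0,1]$, applying (4) to $g$ and $-g$ gives $\hat Pg\le2Pg+\kappa$ and $Pg\le2\hat Pg+2\kappa$. Take $g$ to be the squared deviation of $V_{h+1}^*$ from its mean under $P$ and under $\hat P$, respectively. This shows that each of $\mathrm{Var}_P(V_{h+1}^*)$ and $\mathrm{Var}_{\hat P}(V_{h+1}^*)$ is at most twice the other plus $2\kappa$.

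Each of $\mathrm{Var}_{\hat P}(V_{h+1}^*)$ and $\mathrm{Var}_{\hat P}(V_{h+1}^k)$ is at most twice the other plus $2\varsigma$. Also $|\hat r_+-r|\le\omega/2+2\kappa$. Together,
$$\bar v\le8(\hat v+\varsigma+\kappa),\qquad\hat v\le8(\bar v+\varsigma+\kappa).$$
The function $\psi_n$ is nondecreasing and subadditive, with $\psi_n(8y)\le2\psi_n(y)$. By AM–GM,
$$2\psi_n(y)\le2(\gamma^2cy/n^2)^{1/3}\le y/12+4\gamma\sqrt c/n.$$
So each of $\psi_n(\bar v)$ and $\psi_n(\hat v)$ is at most twice the other plus $(\varsigma+\kappa)/12+4\gamma\sqrt c/n$. Both claims follow. ∎

Put $\epsilon_h(x)=0$ if $x$ has no active batch. Otherwise put
$$\epsilon_h(x)=\begin{cases}1&\text{if }Z>\alpha_k(x)/\Lambda,\\ 1\wedge\frac1n\big(G_h^--\alpha_k(x)/\Lambda\big)_+&\text{otherwise.}\end{cases}$$
Let $\mathcal U_k=(V_1^*(s_1^k)-V_1^k(s_1^k))_+$ be the underestimation in episode $k$.

**Lemma 12 (Quasi-optimism with mixed occupancies).** For every set $\mathcal G$ of rows,
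$$\mathcal U_k\le\frac{72}c+6\sum_{x\in\mathcal G}\sum_h\hat d_h^k(x)\epsilon_h(x)+6\sum_{x\notin\mathcal G}\sum_hd_h^k(x)\epsilon_h(x).$$

*Proof.* Let $x$ be the row used by $\pi^*$ at $(h,s)$. Starting from zero at step $H+1$, define
$$\hat J_h(s)=6\epsilon_h(x)\mathbf 1\{x\in\mathcal G\}+\hat P_x\hat J_{h+1},$$
$$J_h(s)=6\epsilon_h(x)\mathbf 1\{x\notin\mathcal G\}+24v_h(x)/c+P_xJ_{h+1}.$$
We prove by backward induction that
$$\phi(-\Delta_h(s))\le\hat J_h(s)+\log(1+J_h(s)).$$
The lemma then follows from $y\le\phi(y)$, $\log(1+y)\le y$, and Lemma 7(i).

If $Q_h^k(x)=1$, the left side is at most zero. If $\epsilon_h(x)=1$, the right side is at least $\log7>\frac54$.

In the remaining case, $x$ has an active batch with $q\le L+\alpha_k(x)/\Lambda$, and $Q_h^k(x)$ is not clipped from above. Combine (7), Lemma 11, and $-n\xi_h\le G_h^-+T_h$:
$$-\Delta_h(s)\le\hat P(-\Delta_{h+1})+\frac{\varsigma+\kappa}{12}+\frac{4v_h}c+\epsilon_h(x)-3\kappa.$$
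Apply (6) with $t'=2\kappa$, then the induction hypothesis, then (4) with $g=\log(1+J_{h+1})$. This gives
$$\phi(-\Delta_h(s))\le\hat P\hat J_{h+1}+\log(1+PJ_{h+1})+\tfrac32\epsilon_h(x)+6v_h/c.$$
The left side is also at most $\frac54$. Since $e^{5/4}<4$, for all $y,t\ge0$ we have
$$\tfrac54\wedge\big(\log(1+y)+t\big)\le\log(1+y+4t).$$
Use this to move $6v_h/c$ inside the logarithm, together with $\frac32\epsilon_h(x)$ when $x\notin\mathcal G$. This completes the induction. ∎

**Lemma 13 (Total underestimation).**
$$\sum_{k=1}^K\mathcal U_k\lesssim\frac Kc+\sum_\beta(U\wedge\Lambda I)+\Lambda\sum_\beta Z.$$

*Proof.* In episode $k$, call a row with an active batch *ordinary* if $U\le\Lambda I$ and $Z\le\alpha_k(x)/\Lambda$. Otherwise call it *exceptional*. Apply Lemma 12 with $\mathcal G$ the set of exceptional rows having $\mu_k(x)<1$. Let $C_k(x)$ be the inner sum for row $x$ in that lemma. Since $\mathcal U_k\le1$,
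$$\mathcal U_k\le72/c+6\sum_x(1\wedge C_k(x)).$$

Fix a batch, belonging to row $x$. By (3), the episodes in which it is active and ordinary contribute at most $U$ to $\sum_kC_k(x)$. Such episodes exist only if $U=U\wedge\Lambda I$.

In an exceptional episode, $1\wedge C_k(x)\le\mu_k(x)$. This is trivial if $\mu_k(x)=1$, and otherwise follows from $\sum_h\hat d_h^k(x)\le\mu_k(x)$. Write $y=\alpha_k(x)/\Lambda$ and define
$$t(y)=1\wedge\max_h\frac{(G_h^--y)_+}{nw_h}.$$
Suppose $Z\le y$ and $t(y)<1$, so that $\epsilon_h(x)\le t(y)w_h$. If $\mu_k(x)=1$, Lemma 7(ii) gives $C_k(x)\le6t(y)$. If $\mu_k(x)<1$, then $w_h\le3$ gives $C_k(x)\le3t(y)\mu_k(x)$. Hence every exceptional episode satisfies
$$1\wedge C_k(x)\le\mu_k(x)\,g(\alpha_k(x)/\Lambda),\qquad g(y)=\mathbf 1\{Z>y\}+6t(y)\mathbf 1\{\Lambda I<U\}.$$

The function $g$ is nonincreasing. While the batch is active, $\alpha_k(x)$ is the running sum of the $\mu_i(x)$, including $i=k$. The exceptional episodes therefore contribute at most $\Lambda\int_0^\infty g$.

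Finally, $\int_0^\infty t(y)\,dy=I$, because both equal the area of
$$\{(y,t)\in(0,\infty)\times(0,1):y+tnw_h<G_h^-\text{ for some }h\}.$$
Thus $\Lambda\int_0^\infty g\le\Lambda Z+6(U\wedge\Lambda I)$. ∎

We next bound the cost of the rows actually visited. For a batch, put $\bar z=n\bar v/(\gamma c^2)$ and $\vartheta=(1\wedge\bar z)^{1/3}\mathbf 1\{\bar z\le3m\}$. When $\bar z>3m$, we have $\psi_n(\bar v)=\bar v/(c\bar z)\le v_h/c$. Since $\bar z$ doubles from batch to batch,
$$\psi_n(\bar v)\le\frac{\gamma c\vartheta}n+\frac{v_h}c,\qquad\sum_\beta\gamma c\vartheta\lesssim\Gamma Dc.\tag{8}$$

Assign a price $p_h$ to step $h$ of episode $k$. Put $p_h=1$ if the visited row $x_h$ has no active batch, or if this visit completes a batch. Otherwise put
$$p_h=\frac1n\Big(\gamma c\vartheta+L+L'+Z+G^++\frac{\alpha_k(x_h)}\Lambda\Big).$$
Let $Y_k=1\wedge\sum_hp_h$. Let $\mathbb E_k$ denote expectation given the history up to the choice of $\pi^k$.

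**Lemma 14 (Regret of one episode).**
$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\lesssim\mathcal U_k+\mathbb E_kY_k+1/c.$$

*Proof.* Put $\Phi=e^\phi-1$. On $[-1,1]$ it is convex, with $\Phi(0)=0$, $\Phi'\ge\frac15$, and $y\le\Phi(y)\le3$.

Consider a step whose row $x=x_h$ has an active batch and does not complete one. Put $\mathrm{gap}_h=V_h^*(s_h)-Q_h^*(x)$ and
$$y=\Delta_h(s_h)+\mathrm{gap}_h=Q_h^k(x)-Q_h^*(x)\in[-1,1].$$
We claim that, for a universal constant $C$,
$$\Phi(\Delta_h(s_h))+\tfrac15\mathrm{gap}_h\le\Phi(y)\le P_x\Phi(\Delta_{h+1})+C(p_h+v_h/c).\tag{9}$$
The first inequality follows from $\Phi'\ge\frac15$. If $Q_h^k(x)=0$, then $y\le-P_xV_{h+1}^*\le P_x\Delta_{h+1}$, and Jensen's inequality gives the second.

If $Q_h^k(x)>0$, combine (7), (8), Lemma 11, $n\xi_h\le G^++T_h$, and $q\le L+Z$:
$$y\le\hat P\Delta_{h+1}+\varsigma/12+O(p_h+v_h/c).$$
Then (6), (4), and $\kappa\le p_h$ give $\phi(y)\le\log P_xe^{\phi(\Delta_{h+1})}+t$ with $0\le t\lesssim p_h+v_h/c$. Since $e^{\phi(y)}-e^{\phi(y)-t}\le e^{5/4}t$, inequality (9) follows.

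Let $\sigma$ be the first step with $p_1+\dots+p_\sigma\ge1$, or $H+1$ if there is none. The price $p_h$ is determined before the transition at step $h$. So we may sum (9) over $h<\sigma$ and take expectations:
$$\tfrac15\mathbb E_k\sum_{h<\sigma}\mathrm{gap}_h\le\mathcal U_k+3\mathbb P_k(\sigma\le H)+C\,\mathbb E_k\sum_{h<\sigma}p_h+\frac{3C}c.$$
Here we used Lemma 7(i). The regret of the episode is at most $\mathbb E_k\sum_{h<\sigma}\mathrm{gap}_h+\mathbb P_k(\sigma\le H)$. Both $\mathbf 1\{\sigma\le H\}$ and $\sum_{h<\sigma}p_h$ are at most $Y_k$, which proves the lemma. ∎

### C.2 Summing over Episodes

Put $\Sigma=\sum_{k,x}\mu_k(x)$. At most $D(n_0+\iota)$ episodes complete a batch or visit a row without an active batch. In the other episodes, each visit made while a batch of size $n$ is active belongs to the next batch of that row. There are at most $2n$ such visits. The final ages of all batches sum to at most $\Sigma$. Hence
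$$\sum_kY_k\le D(n_0+\iota)+2\sum_\beta(\gamma c\vartheta+L+L'+Z+G^+)+\frac{2\Sigma}\Lambda.$$
We have $D\iota L\lesssim DS\iota^2$. In the inhomogeneous model $\gamma\le64S$, so
$$D\iota L'\le3D\gamma(c+\iota^2)\lesssim\Gamma Dc+DS\iota^2.$$

Since $Y_k\in[0,1]$, we have $\mathbb E_ke^{-Y_k}\le e^{-\mathbb E_kY_k/2}$. By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta/4$,
$$\sum_k\mathbb E_kY_k\le2\sum_kY_k+2\log(4/\delta).$$

Combine these bounds with Lemmas 10, 13, and 14, inequalities (2) and (8), and $c\le\Lambda$. With probability at least $1-\delta$, we have $\sum_\beta Z\lesssim\ell$ and
$$\mathrm{Reg}(K)\lesssim\sqrt{\Gamma DK}+\frac{K+\Sigma}\Lambda+\Lambda\ell+Dn_0+DS\iota^2.\tag{10}$$

### C.3 Proof of Theorem 1

Uniformly random actions agree with a given deterministic policy for $h$ steps with probability $A^{-h}$. Hence $\max_\pi\hat d_h^\pi(x)\le A^h\hat d_h^{\mathrm{unif}}(x)$, which gives
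$$\sum_x\max_\pi\hat d_h^\pi(x)\le\min\{SA,A^h\}.$$
Together with $\mu_k(x)\le1$, this yields $\Sigma\le2D^\circ K$ in both models.

Next, $\iota\lesssim\log(2HSA)+\big(\log\frac K{DS^2}\big)_+$ and $(\log y)_+^2\lesssim\sqrt y$. Therefore
$$DS\iota^2\lesssim DS\log^2(2HSA)+\sqrt{DK}.$$
Substitute both bounds and $n_0=1$ into (10). ∎

### C.4 Proof of Theorem 2

Work on the event of (10).

Suppose first that every batch has $\mathrm{KL}(\hat P\|P)\le(DH^2)^{-2}$. By Pinsker's inequality, each active row is within $1/(DH^2)$ of the true row in total variation. Couple the true and empirical trajectories until the empirical one ends. This gives $\hat d_h^\pi(x)\le d_h^\pi(x)+1/(DH)$, and hence $\Sigma\le K(\mathrm{Cov}(M)+1)$.

Otherwise some batch has $q\ge n_0(DH^2)^{-2}\ge L+DK/\Lambda^2$. For that batch,
$$\Sigma/\Lambda\le DK/\Lambda\le\Lambda Z\lesssim\Lambda\ell.$$

Finally, $Dn_0\lesssim D^3H^4S\iota+(DH)^4K/\Lambda^2$, and the last term is at most $K/\Lambda$. Since $\mathrm{Cov}(M)\ge1$, the theorem follows from (10). ∎

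## Appendix D. Proof of Theorem 3 and the Corollaries

We embed bandits in trees, as do Domingues et al. (2021). We then adapt the arguments of Lattimore and Szepesvári (2020, Theorem 17.1) and Auer et al. (2002).

### D.1 Embedding

Reserve one state as an absorbing sink with zero reward. Unused states lead to the sink with zero reward. Take a rooted tree with $z$ nodes, at most $H$ levels, and at most $A$ children per node. Nodes are states in the homogeneous model and step-state pairs in the inhomogeneous model.

Each edge is one action, with a deterministic transition and zero reward. Every other action at a node is an *exit*: it pays a Bernoulli reward and leads to the sink. Both assumptions hold. An episode started at the root is one round of a bandit with $N=z(A-1)+1$ arms.

### D.2 The Tail Term

In the homogeneous model, take the first $\min\{S-1,\sum_{h=0}^{H-1}A^h\}$ nodes of the complete $A$-ary tree in breadth-first order. In the inhomogeneous model, take $\min\{S-1,A^{h-1}\}$ nodes at level $h$. In both cases $N-1\ge zA/2\ge D^\circ/4$. Start every episode at the root, and put
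$$\varepsilon=\frac18\wedge\frac{(N-1)\log(1/\delta)}{176B}.$$
We show that $\rho(\delta)\ge\varepsilon K/2$. Since $\rho(\delta)\ge B$, we may assume $B<\varepsilon K/2$.

Under $\mathbb P_0$, arm 1 has mean $\frac12+\varepsilon$ and the others have mean $\frac12$. Let $n_i$ count the pulls of arm $i$. By the definition of $B$, the event
$$E=\Big\{\varepsilon\sum_{i\ne1}n_i\le B\Big\}$$
has $\mathbb P_0(E)\ge\frac34$. Some $i\ne1$ has $\mathbb E_0[n_i\mathbf 1_E]\le B/(\varepsilon(N-1))$. Put $\bar n=4B/(\varepsilon(N-1))$ and $E'=E\cap\{n_i\le\bar n\}$. Markov's inequality gives $\mathbb P_0(E')\ge\frac12$.

Under $\mathbb P_i$, raise the mean of arm $i$ to $\frac12+2\varepsilon$. The likelihood ratio of one pull has second moment $1+\chi$ under $\mathbb P_i$, where
$$\chi=\frac{4\varepsilon^2}{1/4-4\varepsilon^2}\le22\varepsilon^2.$$
Let $\mathcal L=d\mathbb P_0/d\mathbb P_i$. The martingale property gives $\mathbb E_i[\mathcal L^2(1+\chi)^{-n_i}]=1$. By Cauchy–Schwarz,
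$$\tfrac14\le\mathbb P_0(E')^2\le\mathbb P_i(E')\,e^{22\bar n\varepsilon^2}\le\mathbb P_i(E')\,\delta^{-1/2}.$$
Thus $\mathbb P_i(E')\ge\sqrt\delta/4>\delta$. On $E'$ we have $n_i\le B/\varepsilon<K/2$, so the regret under $\mathbb P_i$ exceeds $\varepsilon K/2$. Hence $\rho(\delta)\ge\varepsilon K/2$.

### D.3 The Term $\sqrt{DK}$

Use $S-1$ disjoint trees. Each is a single node in the homogeneous model and a path of $H$ nodes in the inhomogeneous model. Each has $N$ arms, with $D/(2S)\le N\le D/S$ and $N\ge2$. Start $k_0=\lfloor K/(S-1)\rfloor\ge N$ episodes at each root, and the remaining episodes at the sink.

In each tree independently, give a uniformly random arm the mean $\frac12+\varepsilon$, where now $\varepsilon=\frac18\sqrt{N/k_0}$. All other arms have mean $\frac12$.

Fix a tree, and compare with the instance in which all of its arms have mean $\frac12$. Pinsker's and Jensen's inequalities, with $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$, bound the expected number of pulls of its best arm by
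$$k_0/N+k_0\sqrt{2\varepsilon^2k_0/N}\le0.7k_0.$$
So on some instance, the variable $\mathrm{Reg}(K)/(\varepsilon k_0(S-1))\in[0,1]$ has mean at least $0.3$. It then exceeds $0.1$ with probability at least $0.2>\delta$. Therefore
$$\rho(\delta)\gtrsim\varepsilon k_0(S-1)\gtrsim\sqrt{DK}.$$
Together with Section D.2 and $\rho(\delta)\ge B$, this proves Theorem 3. ∎

### D.4 Proof of the Corollaries

*Corollary 4.* We have $1\le\Lambda\le\sqrt{DK}\le B$. Theorem 1 gives the quantile bound, and integration over $\delta$ gives the expected bound. For the converse, Markov's inequality gives $\rho(1/4)\le4B$, and Theorem 3 applies.

*Corollary 5.* Here $\Gamma=1$, and the condition on $K$ gives $DS\log^2(2HSA)\le\sqrt{DK}$. Let $B=\rho_{\mathrm{Alg}}(1/4)\le K$. If $B=0$, Theorem 3 gives $\rho_{\mathrm{Alg}}(\delta)\gtrsim K$, so any $\Lambda$ works. Otherwise take $\Lambda=D^\circ K/B$. Theorem 1 and the trivial bound $K$ then match Theorem 3.

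*Corollary 6.* Divide the rewards by $H$, apply Theorem 1 with $\Gamma=1$ and $D^\circ\le D=HSA$, and multiply the result by $H$. ∎
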